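\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\trace}{\mathrm{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Necessity of Mini-Batches in Projected Stochastic Gradient Descent: A Law for Every Convex Set and a Sharp Threshold for Low-Rank Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
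\maketitle

\begin{abstract}
Mini-batches are usually regarded as a way to parallelize Stochastic Gradient Descent (SGD) which at best leaves its sample complexity unchanged. We show that for projected SGD the batch size decides whether the method benefits from its constraint at all. For recovering a point of an arbitrary closed convex set from Gaussian measurements, we characterize the sample complexity as a function of the batch size. The answer is a geometric profile which decreases from the dimension of the set to the statistical dimension of its tangent cone. The upper bound is attained by a fixed step-size from any initialization. The lower bound holds for every step-size rule, and even for methods that know the solution and move arbitrarily in the span of the current batch before projecting. For $n\times n$ matrices of rank $r\ll n$ in the spectrahedron this gives a sharp threshold at batch size $2nr$. Just above it, $O(nr\log(1/\epsilon))$ samples suffice for error $\epsilon$. Just below it, $\Omega(n^2\log(1/\epsilon))$ samples are needed, together with iterates of rank $\Omega(n)$. We extend this lower bound to multiple passes over a fixed dataset, and prove a corresponding law for noisy measurements.
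\end{abstract}

\section{Introduction}
Convex relaxations recover structured objects from far fewer measurements than the ambient dimension. The leading example is low-rank matrix recovery. A matrix of rank $r$ in the spectrahedron $\mS_n:=\{X\in\mathbb{S}^n\mid X\succeq0,\ \trace(X)=1\}$, where $\mathbb{S}^n$ is the space of real symmetric $n\times n$ matrices, is determined by about $3nr$ random linear measurements \cite{CRPW12,ALMT14}. At large scale it is natural to solve such relaxations by projected SGD. Garber \cite{Garber20} proved that, given an eigen-gap in the gradient at the optimum, a warm start and large enough mini-batches, SGD over $\mS_n$ has low-rank iterates. In his analysis the mini-batches do not improve the rate of convergence, and he left their role as a question for further research.

This leads to a more basic question. \emph{When does projected SGD inherit the low sample complexity of the relaxation it solves?} We answer it for every convex set in the standard Gaussian model. Let $\mK\subseteq\reals^d$ be closed and convex, let $x^*\in\mK$, and consider
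\begin{equation}\label{eq:prob}
\min_{x\in\mK}f(x):=\tfrac12\E(\ip{a}{x}-y)^2,\qquad a\sim N(0,I_d),\quad y=\ip{a}{x^*}+\sigma\xi,
\end{equation}
where $\xi\sim N(0,1)$ is independent of $a$. Then $f(x)-f(x^*)=\frac12\|x-x^*\|^2$. Throughout, $\|\cdot\|$ is the Euclidean norm (Frobenius for matrices), $\Pi$ is Euclidean projection, and $g\sim N(0,I_d)$.

\begin{algorithm}[h]
\caption{Projected mini-batch SGD for Problem \eqref{eq:prob}}\label{alg:sgd}
\begin{algorithmic}[1]
\STATE input: $x_1\in\mK$, batch size $L$, step-sizes $\eta_t\ge0$
\FOR{$t=1,2,\dots$}
\STATE draw $L$ fresh samples and stack them as $A_t\in\reals^{L\times d}$, $y_t\in\reals^L$
\STATE $x_{t+1}\gets\Pi_{\mK}\big[x_t-\frac{\eta_t}{L}A_t^\top(A_tx_t-y_t)\big]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our main lower bound applies to a much larger class of methods.

\begin{definition}
A \emph{batch-span method} has iterates $x_{t+1}=\Pi_{\mK}[x_t+A_t^\top w_t]$, where $w_t\in\reals^L$ may depend on anything, including $x^*$, except the future batches.
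\end{definition}

This covers SGD with any loss function of the measurements, gradient clipping, line search, adaptive scalar step-sizes, projected block Kaczmarz, and the constrained stochastic proximal point method.

Let $\mN:=\{v\mid\ip{v}{x-x^*}\le0\ \forall x\in\mK\}$ be the normal cone at $x^*$. Its polar $\mC$ is the tangent cone. The number of measurements needed by the relaxation itself is the statistical dimension $\delta:=\E\|\Pi_{\mC}[g]\|^2=\E\,\dist(g,\mN)^2$ \cite{ALMT14}. SGD turns out to be governed by the following refinement of it.

\begin{definition}[Dimension profile]\label{def:profile}
For $b\ge0$ let
\[
\Delta(b):=\inf\Big\{\E\|g-\nu(g)\|^2\ \Big|\ \nu:\reals^d\to\mN\text{ square-integrable},\ \ \|\E\,\nu(g)\|^2\le b\Big\}.
\]
\end{definition}

\begin{observation}
$\Delta$ is non-increasing, $\Delta(0)=\dim\mK$, and $\Delta(b)\ge\delta$, with equality once $b\ge\|\E\,\Pi_{\mN}[g]\|^2$.
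\end{observation}

Indeed, a normal vector with mean zero is almost surely orthogonal to $\mK-x^*$, and without the constraint on the mean the best choice is $\nu=\Pi_{\mN}$. One should think of $\nu(g)$ as the part of the gradient noise which the projection removes. What is left can be averaged out by taking small steps. The mean of $\nu$ cannot. It has to be overcome by the signal in a single batch, which in these units has size $\sqrt L$.

To treat curved sets we need one more quantity. Fix any norm $\|\cdot\|_\diamond\le\|\cdot\|$, for instance the Euclidean norm itself. Let $W:=\E\|g\|_\diamond$ and
\[
\omega(\rho):=\sup\Big\{\frac{\dist(x+D-\Pi_{\mK}[x+D],\,\mN)}{\|D\|_\diamond}\ \Big|\ x\in\mK,\ D\neq0,\ \|\Pi_{\mK}[x+D]-x^*\|\le\rho\Big\}.
\]
For every $\mK$ we have $\omega(\rho)\to0$ as $\rho\to0$. This is because the residual $x+D-\Pi_{\mK}[x+D]$ has norm at most $\|D\|$ and is normal to $\mK$ at $\Pi_{\mK}[x+D]$, and limits of normal vectors at points tending to $x^*$ lie in $\mN$. For a polyhedron $\omega(\rho)=0$ for small $\rho$. For a horizon $T$ and a failure probability $p\in(0,1)$ we write
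\[
\kappa:=\sqrt{2\log(8T/p)},\qquad B:=\sqrt L+\kappa .
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\sigma=0$, $\gamma\in(0,1)$, $L\ge1$, and let $x_1\in\mK$ be arbitrary.
\begin{enumerate}
\item Let $S:=\Delta((1-\gamma)^2L)+L+3$. Algorithm \ref{alg:sgd} with $\eta_t=\gamma L/(2S)$ satisfies
\[
\E\|x_{t+1}-x^*\|^2\le\exp\Big(-\frac{\gamma^2\,tL}{2S}\Big)\|x_1-x^*\|^2 .
\]
\item Let $\Delta_+:=\Delta((1+\gamma)^2B^2)$ and suppose $\Delta_+\ge144B^2/\gamma^2$. Let $\rho>0$ satisfy $\omega(\rho)(W+B)\le\gamma\sqrt L/3$. For every batch-span method, with probability at least $1-p$, for all $t\le T$,
\[
\|x_{t+1}-x^*\|\ge\frac{\gamma}{11}\exp\Big(-\frac{144\,tL}{\gamma^2\Delta_+}\Big)\min\{\rho,\|x_1-x^*\|\}.
\]
\end{enumerate}
\end{theorem}

Here $tL$ is the number of samples used, and $B^2=(1+o(1))L$ when $L\gg\log(T/p)$. Thus, up to an arbitrarily small relative change in the argument of $\Delta$, \emph{each digit of accuracy costs order $\Delta(L)$ samples}. This holds until $\Delta(L)$ falls to order $L$, and from there on a constant number of steps per digit suffices. The radius $\rho$ does not restrict the initialization. It only means that progress made at distance greater than $\rho$ from $x^*$ is not charged.

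For the spectrahedron the profile drops abruptly, from order $n^2$ to order $nr$.

\begin{theorem}\label{thm:lowrank}
For every $\gamma\in(0,1)$ there is $c>0$ for which the following holds. Let $\mK=\mS_n$, $\sigma=0$, and let $X^*$ have rank $r\le cn$ and smallest positive eigenvalue $\lambda_r^*$. Put $R:=\min\{\|X_1-X^*\|,\ \lambda_r^*,\ \lambda_r^*\sqrt{L/n}\}$.
\begin{enumerate}
\item If $L\ge(1+\gamma)2nr$, then Algorithm \ref{alg:sgd} with a suitable fixed step-size satisfies $\E\|X_{t+1}-X^*\|^2\le e^{-ct}\|X_1-X^*\|^2$.
\item If $L\le(1-\gamma)2nr$, then for every batch-span method, with probability at least $1-1/n$, for all $t\le n^{10}$,
\begin{equation}\label{eq:lowrank}
\|X_{t+1}-X^*\|\ge cR\exp\Big(-\frac{tL}{cn^2}\Big),
\end{equation}
and moreover $\|X_{t+1}-X^*\|\ge cR$ unless one of $X_2,\dots,X_{t+1}$ has rank greater than $cn$.
\item Let $L\le(1-\gamma)2nr$, and let the batches instead be independent uniformly random $L$-subsets of a fixed dataset of $m\ge\max\{nr,L\}$ samples. For every batch-span method and each $t\le n^{10}$, \eqref{eq:lowrank} holds with probability at least $0.9$.
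\end{enumerate}
\end{theorem}

Raising the batch size from $1.99nr$ to $2.01nr$ therefore divides the total number of samples by order $n/r$. Below the threshold SGD converges no faster, up to a constant, than it would with no constraint at all. On a dataset of $m=Cnr$ samples with $C$ a large constant, projected gradient descent needs $O(1)$ passes per digit \cite{ORS18}. By part 3, small-batch SGD needs $\Omega(n/r)$ passes per digit on the same convex program, however it is tuned.

For sparse recovery the transition is gradual.

\begin{corollary}[sparse recovery]\label{cor:sparse}
Let $\mK$ be an $\ell_1$ ball and $x^*$ a boundary point with $k$ nonzero entries, where $k\to\infty$ and $k=d^{o(1)}$. Fix $\alpha\in(0,1)$, let $L=\lceil2\alpha k\log d\rceil$ and $T/p=d^{O(1)}$. For small $\gamma$, both $S$ and $\Delta_+$ in Theorem \ref{thm:main} equal $d^{\,1-\alpha+O(\gamma)+o(1)}$.
\end{corollary}

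With noise, a batch of size $L$ acts at distance $\epsilon$ from $x^*$ like a noiseless batch of size $L\epsilon^2/\sigma^2$. The same profile then determines the statistical rate.

\begin{theorem}\label{thm:noise}
Let $0<\epsilon\le\sigma$ and $\theta:=\epsilon\sqrt L/\sigma$.
\begin{enumerate}
\item Let $S:=L+\frac{\sigma^2}{\epsilon^2}\Delta(\theta^2/16)$. Algorithm \ref{alg:sgd} with $\eta_t=L/(16S)$ satisfies
\[
\E\|x_{t+1}-x^*\|^2\le e^{-tL/(32S)}\|x_1-x^*\|^2+\epsilon^2/2 .
\]
\item Let $\tau:=20(\theta+\kappa)$. Suppose that $\|x_1-x^*\|\ge\epsilon$, that $\omega(\epsilon)(W+\tau)\le\theta$, and that
\[
TL\le\frac{\sigma^2}{\epsilon^2}\Big(\frac{\Delta(\tau^2)}{3200}-\kappa^2\Big).
\]
If each $\eta_t\in[0,1]$ is chosen before batch $t$ is drawn, then with probability at least $1-p$ Algorithm \ref{alg:sgd} has $\|x_{t+1}-x^*\|>\epsilon/4$ for all $t\le T$.
\end{enumerate}
\end{theorem}

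\begin{corollary}[noisy low-rank recovery]\label{cor:noise}
There is an absolute $c>0$ for which the following holds. Let $\mK=\mS_n$, $r\le cn$ and $\epsilon\le\min\{\sigma,c\lambda_r^*,\|X_1-X^*\|\}$. With $L=\lceil32\sigma^2nr/\epsilon^2\rceil$, SGD reaches mean squared error $\epsilon^2$ in $O(\log(1/\epsilon))$ steps. If instead
\[
\frac{\sigma^2n}{c(\lambda_r^*)^2}\le L\le\frac{c\,\sigma^2nr}{\epsilon^2},\qquad TL\le\frac{c\,\sigma^2n^2}{\epsilon^2},\qquad T\le e^{cn},
\]
then for all step-sizes as in Theorem \ref{thm:noise}(2), with probability at least $1-e^{-cn}$, none of $X_1,\dots,X_{T+1}$ is within $\epsilon/4$ of $X^*$.
\end{corollary}

In this regime SGD exploits low rank only if one batch already holds a constant fraction of the $\sigma^2nr/\epsilon^2$ samples that suffice for the whole task. Theorem \ref{thm:noise} and the corollaries are proved in the appendix.

\begin{remark}
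In Problem \eqref{eq:prob} we have $\nabla f(x^*)=0$, as in any well-specified recovery problem. The eigen-gap assumption of \cite{Garber20} therefore does not hold, and the lower bounds here do not conflict with that work.
\end{remark}

\subsection{Related work}
The closest work is that of Oymak, Recht and Soltanolkotabi \cite{ORS18}, who study full-batch projected gradient descent in the same model. They prove contraction by a constant factor per step once the number of measurements is a constant multiple of $\delta$, and a lower bound on the rate for a given small step-size. Pilanci and Wainwright \cite{PW16} obtain linear convergence from fresh sketches of size proportional to $\delta$. In both cases every step sees enough data to determine $x^*$. For smaller batches, the analysis of projected SGD by Tang et al.\ \cite{Tang20} combines a restricted eigenvalue with expected smoothness. In our model expected smoothness is of order $1+d/L$, which gives order $d+L$ samples per digit. We are not aware of earlier bounds that interpolate between $d$ and $\delta$, or of a lower bound showing that no step-size rule avoids the dependence on $d$.

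Standard mini-batch theory, for general smooth problems \cite{Dekel12} and for unconstrained least squares \cite{Jain18,Ma18}, identifies a batch size \emph{above} which samples are wasted. The threshold found here is one \emph{below} which they are wasted.

It is known that projected and proximal SGD can fail to identify active constraints \cite{DuchiRuan21}, and that the proximal map turns unbiased gradients into biased steps \cite{Qiu23}. Definition \ref{def:profile} quantifies what this bias costs. Multistage non-Euclidean methods \cite{ANW12,JKT23} and non-convex factorized SGD \cite{DeSa15} do exploit structure with small batches. They are not batch-span methods.

We use Gordon's comparison inequalities \cite{Gordon88,TOH14}. The normal vectors with which we bound $\Delta$ from above in the two examples are those used in \cite{CRPW12} to bound Gaussian widths. The new ingredients are the constraint on their mean, and the potential function obtained from the multiplier of that constraint.

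\section{Analysis}
The upper bound in Theorem \ref{thm:main} rests on the fact that subtracting a normal vector before projecting gives a valid estimate of the new error (Lemma \ref{lem:upper}). For the lower bound, Lemma \ref{lem:dual} extracts from Definition \ref{def:profile} a direction $u$ in which the projection has to push in order to remove much of the noise. Lemma \ref{lem:step} turns this into a dichotomy for a single step. Either the push along $u$ cancels all the progress available from the batch, or a large amount of noise survives, and then only a very short step can be useful.

In this section we translate so that $x^*=0$. Hence $\mK\subseteq\mC$. We use freely that a $1$-Lipschitz function of a Gaussian vector with covariance at most $I$ has variance at most $1$, and exceeds its mean by $\kappa$ with probability at most $e^{-\kappa^2/2}$ \cite{BLM13}.

\begin{lemma}\label{lem:form}
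Fix $x$ with $\varsigma:=(\|x\|^2+\sigma^2)^{1/2}>0$. For a fresh batch $(A,y)$,
\[
-\frac\eta LA^\top(Ax-y)=s\Big(\tilde g-\frac{\chi x}{\varsigma}\Big),\qquad s:=\frac{\eta\varsigma\chi}{L},
\]
where $\chi\ge0$, $\chi^2$ is chi-square with $L$ degrees of freedom, and $\tilde g\sim N(0,I-xx^\top/\varsigma^2)$ is independent of $\chi$.
\end{lemma}
\begin{proof}
The residuals $b_i=\ip{a_i}{x}-y_i$ are i.i.d.\ $N(0,\varsigma^2)$, and $\E[b_ia_i]=x$. So $a_i=b_ix/\varsigma^2+\tilde a_i$, where the $\tilde a_i$ are i.i.d.\ $N(0,I-xx^\top/\varsigma^2)$ and independent of $b=(b_i)$. Take $\chi=\|b\|/\varsigma$ and $\tilde g=-\sum_ib_i\tilde a_i/\|b\|$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $x^+$ be the result of one step of Algorithm \ref{alg:sgd} from $x\in\mK$ with step-size $\eta$. For every $b\ge0$,
\[
\E\|x^+\|^2\le(1-2\eta)\|x\|^2+2\eta\varsigma\|x\|\sqrt{b/L}+\frac{2\eta^2}{L}\Big(\varsigma^2\Delta(b)+(L+3)\|x\|^2\Big).
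\]
\end{lemma}
\begin{proof}
The case $\varsigma=0$ is trivial. Otherwise let $\zeta\sim N(0,1)$ be independent of everything else. Then $g:=\tilde g+\zeta x/\varsigma$ is standard Gaussian and independent of $\chi$. Let $\nu$ be feasible in Definition \ref{def:profile}. Since $\Pi_{\mK}[s\nu(g)]=0$ and $\Pi_{\mK}$ is non-expansive,
\[
\|x^+\|^2\le\big\|x+s\big(g-\nu(g)-(\chi+\zeta)x/\varsigma\big)\big\|^2 .
\]
We expand the square. The cross terms satisfy
\[
\E\big[s\ip{x}{g-\nu(g)}\big]=\E[s]\,\ip{x}{-\E\nu(g)}\le\frac{\eta\varsigma}{\sqrt L}\|x\|\sqrt b,\qquad\E\big[s(\chi+\zeta)/\varsigma\big]=\eta .
\]
Since $\E s^2=\eta^2\varsigma^2/L$ and $\E[\chi^2(\chi+\zeta)^2]=L(L+3)$, the quadratic term has expectation at most $\frac{2\eta^2}{L}(\varsigma^2\E\|g-\nu(g)\|^2+(L+3)\|x\|^2)$. Take the infimum over $\nu$.
\end{proof}

\begin{lemma}\label{lem:dual}
For every $\tau>0$ there is $u$ with $\|u\|\le1$, $u\in\mC$ and $-u\in\mN$, such that the set $\mM:=\{v\in\mN\mid-\ip uv\le\tau\}$ satisfies $\E\,\dist(g,\mM)^2\ge\Delta(\tau^2)$.
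\end{lemma}
\begin{proof}
Let $H(z):=\E\,\dist(g+z,\mN)^2-\|z\|^2$. Then $H\le d$, and $H$ is differentiable with $\nabla H(z)=-2\E\,\Pi_{\mN}[g+z]$. Hence $H(z)-2\tau\|z\|$ attains its maximum at some $z$. Put $\nu(g):=\Pi_{\mN}[g+z]$.

If $z=0$, optimality gives $\|\E\nu\|\le\tau$. Then $\Delta(\tau^2)\le\E\,\dist(g,\mN)^2$ and we take $u=0$.

If $z\ne0$, let $u:=z/\|z\|$. Optimality gives $\E\nu=-\tau u$, so $\nu$ is feasible for $\Delta(\tau^2)$ and $-u\in\mN$. By Moreau's decomposition, $(\|z\|+\tau)u=\E[g+z-\nu(g)]=\E\,\Pi_{\mC}[g+z]$, so $u\in\mC$. For $v\in\mM$ we have $\|g+z-\nu(g)\|\le\|g+z-v\|$, and therefore
\[
\|g-\nu(g)\|^2-2\ip z{\nu(g)}\le\|g-v\|^2-2\ip zv\le\|g-v\|^2+2\tau\|z\| .
\]
Minimize over $v$ and take expectations. As $-\ip z{\E\nu}=\tau\|z\|$, this gives $\E\,\dist(g,\mM)^2\ge\E\|g-\nu(g)\|^2\ge\Delta(\tau^2)$.
\end{proof}

Given $u$ and a weight $h\in(0,1]$, our potential is
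\[
\Psi(x):=\ip ux+h\|x\| .
\]
Since $-u\in\mN$, we have $h\|x\|\le\Psi(x)\le(1+h)\|x\|$ on $\mK$.

\begin{lemma}\label{lem:step}
Let $\tau,u,\mM$ be as in Lemma \ref{lem:dual}. Let $e\in\mC$ be a unit vector, $x=\|x\|e$, and $x^+=x+s(z-v)$ with $s>0$ and $v\in\mN$. Suppose $\dist(z,\mM)\ge q+|\ip ez|$ for some $q>0$. Then for every positive $\varrho\ge\|x^+\|$,
\[
\Psi(x^+)\ge\Psi(x)+s\ip{u+he}{z}+\min\Big\{\tau s,\ \frac{hq^2s^2}{2\varrho}\Big\}.
\]
\end{lemma}
\begin{proof}
Let $\ell:=\|x\|+s\ip ez$. Then
\[
\Psi(x^+)-\Psi(x)-s\ip{u+he}z=-s\ip uv+h(\|x^+\|-\ell).
\]
Both terms on the right are nonnegative. The first is because $u\in\mC$, and the second because $\|x^+\|\ge\ip e{x^+}\ge\ell$. If $v\notin\mM$, the first term exceeds $\tau s$. If $v\in\mM$, then $\|z-v\|^2\ge q^2+\ip ez^2$, so
\[
\|x^+\|^2\ge\|x\|^2+2s\|x\|\ip ez+s^2\|z-v\|^2\ge\ell^2+q^2s^2 .
\]
Hence $2\varrho(\|x^+\|-\ell)\ge(\|x^+\|+|\ell|)(\|x^+\|-|\ell|)\ge q^2s^2$.
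\end{proof}

Projection steps have the form required by Lemma \ref{lem:step}. By the definition of $\omega$, if $x\in\mK$, $s>0$, and $x^+=\Pi_{\mK}[x+sD]$ has norm at most $\rho$, then
\begin{equation}\label{eq:split}
x^+=x+s(z-v)\quad\text{for some }v\in\mN\text{ and }z\text{ with }\|z-D\|\le\omega(\rho)\|D\|_\diamond .
\end{equation}
The last lemma controls all directions in the span of a batch at once.

\begin{lemma}\label{lem:gauss}
Let $A\in\reals^{L\times d}$ have i.i.d.\ $N(0,1)$ entries.
\begin{enumerate}
\item For a fixed subset $U$ of the unit ball, $\sup_{v\in U}\|Av\|\le\E\sup_{v\in U}\ip gv+B$ with probability at least $1-e^{-\kappa^2/2}$. In particular, with this probability $\|A^\top w\|_\diamond\le W+B$ for all unit $w$.
\item Let $\mM\ni0$ be closed and convex with $\E\,\dist(g,\mM)^2\ge\Lambda$. With probability at least $1-4e^{-\kappa^2/2}$, $\dist(A^\top w,\mM)\ge\sqrt\Lambda-2B$ for all unit $w$.
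\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 is the Chevet--Gordon inequality $\E\sup_U\|Av\|\le\E\sup_U\ip gv+\sqrt L$ (see \cite{DS01}) followed by concentration. For the second statement take $U$ to be the dual unit ball of $\|\cdot\|_\diamond$.

For part 2 we may assume $\sqrt\Lambda>2B$. Gordon's min-max theorem \cite{Gordon88}, in the form of \cite[Theorem II.1(i)]{TOH14}, states that for continuous $\psi$, with $w,v$ ranging over unit spheres and $g'\sim N(0,I_L)$ independent of $g$,
\[
\Pr\Big[\min_w\max_v\ip v{A^\top w}-\psi(v)<\lambda\Big]\le2\Pr\Big[\max_v\big(\ip gv-\psi(v)\big)-\|g'\|\le\lambda\Big].
\]
First let $\mM$ be bounded, and let $\psi$ be its support function. Then $\max_v(\ip zv-\psi(v))\le\dist(z,\mM)$, with equality when $z\notin\mM$. By the variance bound, $\E\,\dist(g,\mM)\ge\sqrt\Lambda-1$. So, except with probability $2e^{-\kappa^2/2}$, we have $\dist(g,\mM)>\sqrt\Lambda-B>0$ and $\|g'\|<B$. Take $\lambda=\sqrt\Lambda-2B$. For unbounded $\mM$, apply this to its intersections with centered balls of increasing radius and pass to the limit.
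\end{proof}

We now combine the lemmas.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For part 1, apply Lemma \ref{lem:upper} with $\varsigma=\|x\|$ and $b=(1-\gamma)^2L$. It gives
\[
\E\|x^+\|^2\le(1-2\gamma\eta+2\eta^2S/L)\|x\|^2=\big(1-\gamma^2L/(2S)\big)\|x\|^2 .
\]

For part 2 assume $x_1\ne0$. Let $h=\gamma/3$, $\tau=(1+\gamma)B$ and $q=\sqrt{\Delta_+}/2$, and take $u,\mM$ from Lemma \ref{lem:dual}. Write $x_t=\|x_t\|e_t$ with a unit vector $e_t\in\mC$. Put $k_t:=u+he_t$, which is nonzero since $\ip u{e_t}\ge0$, and $\chi_t:=\|A_tk_t\|/\|k_t\|$. Since $A_t$ is independent of the past, the $\chi_t^2$ are i.i.d.\ chi-square with $L$ degrees of freedom. By concentration and Lemma \ref{lem:gauss}, with probability at least $1-8Te^{-\kappa^2/2}=1-p$, for all $t\le T$ and all unit $w$,
\begin{gather}
\chi_t\le B,\qquad\|A_te_t\|\le B,\qquad\textstyle\sum_{j\le t}\chi_j^2\le(\sqrt{tL}+\kappa)^2,\label{eq:ev1}\\
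\|A_t^\top w\|_\diamond\le W+B,\qquad\dist(A_t^\top w,\mM)\ge\sqrt{\Delta_+}-2B.\label{eq:ev2}
\end{gather}
We work on this event.

Consider a step with $w_t\ne0$ and $\|x_{t+1}\|\le\rho$. Apply \eqref{eq:split} with $s=\|w_t\|$ and $D=A_t^\top w_t/s$. By the choice of $\rho$, $\|z-D\|\le h\sqrt L$. Therefore
\begin{gather*}
\dist(z,\mM)-|\ip{e_t}z|\ge\sqrt{\Delta_+}-3B-2h\sqrt L\ge q,\\
|\ip{k_t}z|\le\beta_t:=\|A_tk_t\|+(1+h)h\sqrt L\le(1+h)(\chi_t+h\sqrt L)\le(1+h)^2B\le\tau .
\end{gather*}
By Lemma \ref{lem:step}, for every positive $\varrho\ge\|x_{t+1}\|$,
\[
\Psi(x_{t+1})-\Psi(x_t)\ge\min\Big\{(\tau-\beta_t)s,\ \frac{hq^2s^2}{2\varrho}-\beta_ts\Big\}\ge-\frac{\beta_t^2\varrho}{2hq^2}.
\]
The last expression does not depend on $s$, which is why the choice of step is irrelevant. Letting $\varrho\downarrow\|x_{t+1}\|\le\Psi(x_{t+1})/h$ gives $\Psi(x_{t+1})(1+\beta_t^2/(2h^2q^2))\ge\Psi(x_t)$. If instead $\|x_{t+1}\|>\rho$ then $\Psi(x_{t+1})\ge h\rho$, and if $w_t=0$ then $x_{t+1}=x_t$. By induction,
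\begin{equation}\label{eq:master}
(1+h)\|x_{t+1}\|\ge\Psi(x_{t+1})\ge h\min\{\rho,\|x_1\|\}\exp\Big(-\frac1{2h^2q^2}\sum_{j\le t}\beta_j^2\Big).
\end{equation}
Finally, $\sum_{j\le t}\beta_j^2\le\frac{32}9\sum_{j\le t}(\chi_j^2+L/9)\le8(tL+\kappa^2)$ and $2h^2q^2=\gamma^2\Delta_+/18$. The theorem follows since $144\kappa^2\le\gamma^2\Delta_+$ and $\frac h{1+h}\exp(-1)\ge\gamma/11$.
\end{proof}

\section{The Threshold for the Spectrahedron}
We now take $\mK=\mS_n$ and $\|\cdot\|_\diamond=\|\cdot\|_\op$, the spectral norm. Eigenvalues $\lambda_i(\cdot)$ are in non-increasing order. A standard Gaussian $G\in\mathbb S^n$ has $N(0,1)$ diagonal and $N(0,1/2)$ off-diagonal entries. We use two classical facts (see \cite{DS01}): $\E\lambda_1(G)\le\sqrt{2n}$, and the spectrum of $G/\sqrt{2n}$ converges in probability to the semicircle law on $[-1,1]$. Each $\lambda_i$ is $1$-Lipschitz, so $W\le\sqrt{2n}+1\le3\sqrt n$.

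Let $P$ be the orthogonal projector onto the range of $X^*$, and $Q:=I-P$. A matrix $V$ is normal at $X^*$ exactly when $\ip V{X^*}=\lambda_1(V)$. Hence
\[
\mN=\{\lambda I-Z\mid\lambda\in\reals,\ Z\succeq0,\ ZP=0\}.
\]

\begin{lemma}\label{lem:profile}
For $r<n$ we have $\delta\le\Delta(2nr)\le3nr$. For every $\vartheta\in(0,1)$ there is $c_0>0$ such that, for all large $n$ and $\mu:=\vartheta\sqrt{2n}$,
\[
\Delta(r\mu^2)\ge c_0n^2\qquad\text{and}\qquad\E\sum_i(\lambda_i(G)-\mu)_+^2\ge c_0n^2 .
\]
\end{lemma}
\begin{proof}
Let $\lambda$ be the top eigenvalue of the compression of $G$ to the range of $Q$, and let $\nu(G):=QGQ+\lambda P\in\mN$. Then $\|\E\nu\|^2=r(\E\lambda)^2\le2nr$. The matrix $G-QGQ$ is centered, is independent of $\lambda$, and is standard Gaussian on a subspace of dimension at most $nr$. Also $\E\lambda^2\le2(n-r)+1$. So $\E\|G-\nu\|^2\le nr+2nr$.

Conversely, let $\nu=\lambda I-Z$ be feasible for $\Delta(r\mu^2)$. Then $r\E\lambda=\ip P{\E\nu}\le r\mu$. Since $G-\nu\succeq G-\lambda I$, Weyl's and Jensen's inequalities give
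\[
\E\|G-\nu\|^2\ge\E\sum_i(\lambda_i(G)-\lambda)_+^2\ge\sum_i(\E\lambda_i(G)-\mu)_+^2 .
\]
The last sum is also a lower bound on $\E\sum_i(\lambda_i(G)-\mu)_+^2$. By the semicircle law and the variance bound, there is $c_1>0$ with $\E\lambda_i(G)\ge\frac{1+\vartheta}2\sqrt{2n}$ for all $i\le c_1n$ and large $n$. So the sum is $\Omega(n^2)$.
\end{proof}

Recall that $\Pi_{\mS_n}[Y]=(Y-\lambda I)_+$, where $\lambda$ is the threshold that makes the trace equal to one.

\begin{lemma}\label{lem:curv}
Let $X\in\mS_n$, let $X^+=\Pi_{\mS_n}[X+D]$ have threshold $\lambda$, and write $X+D-X^+=\lambda I-Z$. Then $\lambda I-QZQ\in\mN$ and $\|Z-QZQ\|\le3\|D\|_\op\|X^+-X^*\|/\lambda_r^*$. In particular $\omega(\rho)\le3\rho/\lambda_r^*$.
\end{lemma}
\begin{proof}
We have $Z=(\lambda I-X-D)_+$, so $Z\succeq0$ and $ZX^+=0$. Also $\lambda\le\|D\|_\op$, since otherwise $\trace(X^+)<\trace(X)$ by Weyl's inequality. Hence $\|Z\|_\op\le2\|D\|_\op$. It remains to note that $\|Z-QZQ\|\le\sqrt2\|ZP\|$ and
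\[
\lambda_r^*\|ZP\|\le\|ZX^*\|=\|Z(X^*-X^+)\|\le\|Z\|_\op\|X^+-X^*\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lowrank}]
Part 1 is Theorem \ref{thm:main}(1) with parameter $1-(1+\gamma)^{-1/2}$, since then $S\le3nr+L+3\le4L$.

For the other parts let $T=n^{10}$, $p=1/(2n)$, and
\[
h=\frac\gamma{30},\qquad\mu=\Big(1-\frac\gamma4\Big)\sqrt{2n},\qquad\tau=\sqrt r\,\mu,\qquad\rho=\frac{h\lambda_r^*}{15}\min\{1,\sqrt{L/n}\}.
\]
We take $c$ small, which forces $n\ge1/c$ to be large. Since $\kappa=O(\sqrt{\log n})$, we have $B\le(1-2\gamma/5)\sqrt{2nr}$. With Lemmas \ref{lem:profile} and \ref{lem:curv} this gives
\begin{equation}\label{eq:params}
(1+\gamma/10)B+h\sqrt{3nr}\le\tau,\qquad\Delta(\tau^2)\ge c_0n^2,\qquad\frac{3\rho}{\lambda_r^*}(W+B)\le h\sqrt L .
\end{equation}

\emph{Part 2.} Since $B^2\le2cn^2$, Theorem \ref{thm:main}(2) applies with parameter $\gamma/10$. It gives \eqref{eq:lowrank} with probability at least $1-p$.

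For the claim on the rank let $k=\lfloor cn\rfloor$, and let $\|Y\|_{(k)}$ be the Euclidean norm of the $k$ largest singular values of $Y$. We apply Lemma \ref{lem:gauss}(1) to this norm and to $\|\cdot\|_\op$, and Lemma \ref{lem:gauss}(2) to the set $\{Y\preceq\mu I\}$. For all $t\le T$ and all $D=A_t^\top w$ with $\|w\|=1$, they give
\[
\|D\|_\op\le W+B,\qquad\|D\|_{(k)}\le3\sqrt{kn}+B<\sqrt{c_0}\,n-2B\le\Big(\sum_i(\lambda_i(D)-\mu)_+^2\Big)^{1/2}.
\]
Hence $\lambda_{k+1}(D)>\mu$. Now use the potential $\Psi(X)=\ip u{X-X^*}+h\|X-X^*\|$ with $u=-P/\sqrt r$, whose first term is nonnegative on $\mS_n$. We also require $\|A_t(u+he_t)\|\le(1+h)B$, where $e_t$ is the direction of $X_t-X^*$. All these events hold with probability at least $1-p$.

Consider a step $X_{t+1}=\Pi_{\mS_n}[X_t+sD]$ with $s>0$, rank at most $k$, and $\|X_{t+1}-X^*\|\le\rho$. Its threshold satisfies $\lambda\ge\lambda_{k+1}(X_t+sD)\ge s\mu$. By Lemma \ref{lem:curv} and \eqref{eq:params}, $X_{t+1}=X_t+sz-(\lambda I-QZQ)$ with $\|z-D\|\le h\sqrt L$. Therefore
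\[
\Psi(X_{t+1})\ge\ip{u+he_t}{X_{t+1}-X^*}\ge\Psi(X_t)-(1+h)^2Bs+\sqrt r\,\lambda\ge\Psi(X_t).
\]
So $\Psi(X_{t+1})\ge h\min\{\rho,\|X_1-X^*\|\}$ for as long as all ranks are at most $k$, which proves the claim.

\emph{Part 3.} We repeat the proof of Theorem \ref{thm:main}(2) with the present $h,\tau,\rho$, with $\Delta_+=\Delta(\tau^2)$, and with $u,\mM$ from Lemma \ref{lem:dual}. Each $A_t$ is still a standard Gaussian matrix, but it is no longer independent of $e_t$. So we keep \eqref{eq:ev2} and replace \eqref{eq:ev1} by
\[
\|A_tu\|\le B,\qquad\|A_te\|\le B+\sqrt{3nr},\qquad\|\mathbf Ae\|\le4\sqrt m\qquad\text{for all unit }e\in\mC,
\]
where $\mathbf A$ is the matrix of all $m$ measurements. These bounds follow from Lemma \ref{lem:gauss}(1) and $\E\|\Pi_{\mC}[G]\|\le\sqrt{3nr}$. The total failure probability is at most $p$.

By \eqref{eq:params} we still have $\beta_t\le(1+h)^2B+h\sqrt{3nr}\le\tau$, and for small $c$ we still have $\dist(z,\mM)-|\ip{e_t}z|\ge\sqrt{\Delta_+}-4B-\sqrt{3nr}\ge q$. Hence \eqref{eq:master} holds. Since $k_t\in\mC$, for a dataset satisfying the bound on $\mathbf A$,
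\[
\E\big[\|A_tk_t\|^2\mid\mathbf A,\text{ past}\big]=\tfrac Lm\|\mathbf Ak_t\|^2\le16(1+h)^2L .
\]
By Markov's inequality $\sum_{j\le t}\beta_j^2=O(tL)$ with probability at least $0.95$, and \eqref{eq:lowrank} follows from \eqref{eq:master}.
\end{proof}

\section{Discussion}
Projected SGD can average out the variance of its projected steps, but their bias has to be overcome within each batch. For a low-rank matrix the statistical dimension, about $3nr$, consists of a variance of about $nr$ and a squared bias of about $2nr$. The second number is the critical batch size. The results support the use of large mini-batches in convex low-rank optimization for a statistical reason, in addition to the computational one given in \cite{Garber20}.

Our lower bounds concern the iterates themselves, and do not cover post-processing such as rank truncation. Two questions remain open. The first is to find the corresponding law for non-Gaussian measurements, in particular for matrix completion. Lemma \ref{lem:step} is deterministic, but the distribution of the noise then depends on the direction of the error. The second is to determine the rank of the iterates above the threshold, which we have not bounded.

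\begin{thebibliography}{99}\small
\bibitem{ANW12} A.~Agarwal, S.~Negahban, M.~Wainwright. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. \emph{NeurIPS}, 2012.
\bibitem{ALMT14} D.~Amelunxen, M.~Lotz, M.~McCoy, J.~Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference}, 2014.
\bibitem{BLM13} S.~Boucheron, G.~Lugosi, P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CRPW12} V.~Chandrasekaran, B.~Recht, P.~Parrilo, A.~Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 2012.
\bibitem{DS01} K.~Davidson, S.~Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces I}, 2001.
\bibitem{Dekel12} O.~Dekel, R.~Gilad-Bachrach, O.~Shamir, L.~Xiao. Optimal distributed online prediction using mini-batches. \emph{JMLR}, 2012.
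\bibitem{DeSa15} C.~De Sa, K.~Olukotun, C.~R\'e. Global convergence of stochastic gradient descent for some non-convex matrix problems. \emph{ICML}, 2015.
\bibitem{DuchiRuan21} J.~Duchi, F.~Ruan. Asymptotic optimality in stochastic optimization. \emph{Ann. Statist.}, 2021.
\bibitem{Garber20} D.~Garber. On the convergence of stochastic gradient descent with low-rank projections for convex low-rank matrix problems. \emph{COLT}, 2020. arXiv:2001.11668.
\bibitem{Gordon88} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\reals^n$. \emph{Geometric Aspects of Functional Analysis}, 1988.
\bibitem{Jain18} P.~Jain, S.~Kakade, R.~Kidambi, P.~Netrapalli, A.~Sidford. Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification. \emph{JMLR}, 2018.
\bibitem{JKT23} A.~Juditsky, A.~Kulunchakov, H.~Tsyntseus. Sparse recovery by reduced variance stochastic approximation. \emph{Information and Inference}, 2023.
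\bibitem{Ma18} S.~Ma, R.~Bassily, M.~Belkin. The power of interpolation: understanding the effectiveness of SGD in modern over-parametrized learning. \emph{ICML}, 2018.
\bibitem{ORS18} S.~Oymak, B.~Recht, M.~Soltanolkotabi. Sharp time--data tradeoffs for linear inverse problems. \emph{IEEE Trans. Inform. Theory}, 2018. arXiv:1507.04793.
\bibitem{PW16} M.~Pilanci, M.~Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. \emph{JMLR}, 2016.
\bibitem{Qiu23} J.~Qiu, L.~Jiang, A.~Milzarek. A normal map-based proximal stochastic gradient method: convergence and identification properties. arXiv:2305.05828.
\bibitem{Tang20} J.~Tang, K.~Egiazarian, M.~Golbabaee, M.~Davies. The practicality of stochastic optimization in imaging inverse problems. arXiv:1910.10100.
\bibitem{TOH14} C.~Thrampoulidis, S.~Oymak, B.~Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.
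\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:noise}}
Again $x^*=0$.

\begin{proof}[Proof of part 1]
Apply Lemma \ref{lem:upper} with $b=\theta^2/16$, so that $\sqrt{b/L}=\epsilon/(4\sigma)\le1/4$. Since $\varsigma\le\|x\|+\sigma$,
\[
2\varsigma\|x\|\sqrt{b/L}\le\tfrac12\|x\|^2+\tfrac12\epsilon\|x\|\le\|x\|^2+\epsilon^2/8 .
\]
Also $\varsigma^2\Delta(b)+(L+3)\|x\|^2\le4S\|x\|^2+S\epsilon^2$. With $\eta=L/(16S)$ we get $\E\|x^+\|^2\le(1-\eta/2)\|x\|^2+\eta\epsilon^2/4$, and the claim follows by iterating.
\end{proof}

\begin{proof}[Proof of part 2]
Let $\Delta_+=\Delta(\tau^2)$ and $q=\sqrt{\Delta_+}/2$. The assumption on $TL$ says that $\Delta_+\ge3200(\kappa^2+T\theta^2)$, so $q\ge\tau$. Note also that $\kappa\ge2$. Take $u,\mM$ from Lemma \ref{lem:dual} and $h=1$, so that $\|x\|\le\Psi(x)\le2\|x\|$ on $\mK$. Let $s_t,\chi_t,\tilde g_t,\varsigma_t$ be given by Lemma \ref{lem:form} at step $t$, let $e_t$ be as before, and put
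\[
\phi_t:=\ip{u+e_t}{\tilde g_t},\qquad\bar s_t:=s_t\mathbf 1\{q^2s_t<2\epsilon\tau\}.
\]

\emph{The good event.} Given the past, $\tilde g_t$ differs from a standard Gaussian by an independent centered vector of expected norm at most $1$. So its $\diamond$-norm has mean at most $W$, and its distance to $\mM$ has mean at least $\sqrt{\Delta_+}-2$. Each of the following therefore fails with probability at most $e^{-\kappa^2/2}$:
\begin{gather*}
\chi_t\le B,\qquad|\ip{e_t}{\tilde g_t}|\le\kappa,\qquad\phi_t\ge-2\kappa,\qquad\|\tilde g_t\|_\diamond\le W+\kappa,\\
\dist(\tilde g_t,\mM)\ge\sqrt{\Delta_+}-2\kappa,\qquad\textstyle\sum_{j\le T}\chi_j^2\le2TL+2\kappa^2 .
\end{gather*}
Given the past and $\chi_t$, the number $\bar s_t$ is fixed and $\phi_t$ is centered Gaussian with variance at most $4$. So with $\lambda=q^2/(8\epsilon)$, for each fixed $t_0$ the process $\exp(-\lambda\sum_{t=t_0}^{t_1}(\bar s_t\phi_t+2\lambda\bar s_t^2))$ is a supermartingale in $t_1$. By Ville's maximal inequality, except with probability $e^{-\kappa^2/2}$,
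\begin{equation}\label{eq:ville}
\sum_{t=t_0}^{t_1}\Big(\bar s_t\phi_t+\frac{q^2\bar s_t^2}{4\epsilon}\Big)\ge-\frac{4\epsilon\kappa^2}{q^2}\qquad\text{for all }t_1\ge t_0 .
\end{equation}
With probability at least $1-p$ all these bounds hold for all $t,t_0\le T$. We work on this event, on which $\chi_t\epsilon/\sigma\le\theta+\kappa$.

\emph{One step.} Suppose $s_t>0$ and $\|x_{t+1}\|\le\epsilon$. Suppose also that $x_{t+1}=\Pi_{\mK}[x+s_tD]$, where $x$ lies on the segment $[0,x_t]$ and $\|D-\tilde g_t\|+\theta\le\beta\le5(\theta+\kappa)$. Then $\|D\|_\diamond\le W+\tau$, so \eqref{eq:split} holds with $\|z-\tilde g_t\|\le\beta$. Hence $\dist(z,\mM)-|\ip{e_t}z|\ge\sqrt{\Delta_+}-3\kappa-2\beta\ge q$, and Lemma \ref{lem:step} gives
\begin{equation}\label{eq:noisystep}
\Psi(x_{t+1})\ge\Psi(x)+s_t\phi_t-2\beta s_t+\min\{\tau s_t,\ q^2s_t^2/(2\epsilon)\}.
\end{equation}

\emph{No long jumps.} We claim that $\|x_{t+1}\|\le\epsilon$ implies $\|x_t\|\le4\epsilon$. Suppose not, so that $s_t>0$. The point being projected is $\alpha x_t+s_t\tilde g_t$, where $\alpha:=1-s_t\chi_t/\varsigma_t=1-\eta_t\chi_t^2/L$. Take $x=\alpha_+x_t$. If $\alpha\ge0$ then $D=\tilde g_t$. If $\alpha<0$ then $\eta_t\le1$ gives $\chi_t>\sqrt L$ and
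\[
\|D-\tilde g_t\|\le\frac{|\alpha|\varsigma_t}{s_t}=\chi_t-\frac L{\eta_t\chi_t}\le2(\chi_t-\sqrt L)\le2\kappa .
\]
So \eqref{eq:noisystep} holds with $\beta=2\kappa+\theta$, and $\phi_t-2\beta\ge-\tau/2$. Since $q\ge\tau$, the minimum in \eqref{eq:noisystep} is at least $\tau s_t-\epsilon/2$. Also $\tau s_t\ge\tau(1-\alpha_+)\sigma/\chi_t\ge20\epsilon(1-\alpha_+)$. Thus
\[
2\epsilon\ge\Psi(x_{t+1})\ge4\epsilon\alpha_++10\epsilon(1-\alpha_+)-\epsilon/2\ge7\epsilon/2,
\]
a contradiction.

\emph{The last approach.} Suppose $\|x_{t_1+1}\|\le\epsilon/4$ for some $t_1\le T$, and let $t_0\le t_1$ be the last index with $\|x_{t_0}\|\ge\epsilon$. Then $\Psi(x_{t_1+1})-\Psi(x_{t_0})\le-\epsilon/2$. For $t_0\le t\le t_1$ we have $\|x_{t+1}\|\le\epsilon$, and hence $\|x_t\|\le4\epsilon$. So if $s_t>0$, \eqref{eq:noisystep} holds with $x=x_t$ and $\beta=\beta_t:=\theta+4\chi_t\epsilon/\sigma$. If $\bar s_t=0$, the increment of $\Psi$ is nonnegative, because $\tau\ge2\kappa+2\beta_t$. Otherwise the minimum in \eqref{eq:noisystep} is $q^2s_t^2/(2\epsilon)$, and we use half of it to absorb $2\beta_ts_t$. In both cases
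\[
\Psi(x_{t+1})-\Psi(x_t)\ge\bar s_t\phi_t+\frac{q^2\bar s_t^2}{4\epsilon}-\frac{4\epsilon\beta_t^2}{q^2}.
\]
We have $\sum_{t\le T}\beta_t^2\le66T\theta^2+64\kappa^2$. Summing and using \eqref{eq:ville},
\[
\Psi(x_{t_1+1})-\Psi(x_{t_0})\ge-\frac{16\cdot66\,\epsilon\,(\kappa^2+T\theta^2)}{\Delta_+}>-\frac\epsilon2,
\]
a contradiction.
\end{proof}

\section{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary \ref{cor:sparse}]
Since $\kappa^2=O(\log d)=o(L)$, it suffices to show that $\Delta(k\mu^2)=d^{1-\alpha+o(1)}$ for $\mu=\sqrt{2\alpha\log d}$ and each fixed $\alpha\in(0,1)$. The cone $\mN$ consists of the vectors that, for some $\lambda\ge0$, equal $\lambda\,\mathrm{sign}(x^*)$ on the support of $x^*$ and have all other entries in $[-\lambda,\lambda]$.

Take $\lambda=\mu$, and off the support clip $g$ to $[-\mu,\mu]$. This choice is feasible and gives
\[
\Delta(k\mu^2)\le k(1+\mu^2)+d\,\E(|g_1|-\mu)_+^2\le d^{1-\alpha+o(1)} .
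\]
Conversely, any feasible $\nu$ has $\E\lambda\le\mu$. Let $g_{(i)}$ be the $i$-th largest of $|g_1|,\dots,|g_d|$. By Jensen's inequality, $\E\|g-\nu\|^2\ge\sum_i(\E g_{(i)}-\mu)_+^2$. For $\alpha'\in(\alpha,1)$ and $i\le d^{1-\alpha'}$, Gaussian tail estimates give $\E g_{(i)}\ge(1-o(1))\sqrt{2\alpha'\log d}\ge\mu+1$. Hence $\Delta(k\mu^2)\ge\lfloor d^{1-\alpha'}\rfloor$ for large $d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:noise}]
For the first claim, $\theta^2/16\ge2nr$, so Lemma \ref{lem:profile} gives $S=O(L)$ in Theorem \ref{thm:noise}(1).

For the second claim take $p=e^{-cn}$. Since $cn\ge1$, we have $\kappa^2\le9cn$. Also $\theta^2\le cnr$, so $\tau^2\le nr$ for small $c$. By Lemma \ref{lem:profile} with $\vartheta=1/\sqrt2$, $\Delta(\tau^2)\ge c_0n^2$, while $\kappa^2+T\theta^2\le10cn^2$. This gives the condition on $TL$. The lower bound on $L$ gives $\epsilon\sqrt n/\lambda_r^*\le\sqrt c\,\theta$, so by Lemma \ref{lem:curv},
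\[
\omega(\epsilon)(W+\tau)\le\frac{3\epsilon}{\lambda_r^*}(4\sqrt n+20\theta)\le(12\sqrt c+60c)\theta\le\theta .
\]
Thus Theorem \ref{thm:noise}(2) applies.
\end{proof}

\end{document}
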